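# Unmixing by Level Repulsion: Instance-Optimal Free Component Analysis beyond the Semicircle and 1/N Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free component analysis (FCA) recovers $N\times N$ random matrices from their linear mixtures. In the limit $N=\infty$ two semicircular sources cannot be separated, and at finite $N$ the existing algorithms have an observed error of order $1/N$. We show that both barriers can be crossed by using the small gaps between eigenvalues. The sources are real symmetric or complex Hermitian, with independent Haar eigenvectors and unknown spectra that satisfy a mild non-concentration condition. Let $\Phi$ be the finite free Fisher information of a source, with polylogarithmically many of its largest terms deleted. For a fixed number of sources, a polynomial-time algorithm recovers every source for which $\Phi$ exceeds a power of $\log N$. Its error is $1/(N\sqrt\Phi)$ up to logarithmic factors, down to any prescribed polynomial accuracy. A local minimax lower bound of the same order holds around every spectrum. For i.i.d. eigenvalues the optimal error is $N^{-3/2}$ up to logarithms, even when all sources are semicircular. The proof also gives a level repulsion bound for sums of Haar-rotated matrices, valid at all scales and throughout the spectrum.

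## 1. Introduction

Free component analysis (Wu and Nadakuditi, 2019) is a matrix counterpart of independent component analysis (Comon, 1994). One observes a single array of self-adjoint $N\times N$ matrices

$$Z_i=\sum_{j=1}^s a_{ij}X_j,\qquad i=1,\dots,s, \tag{1}$$

where $A=(a_{ij})$ is an unknown real invertible matrix. The task is to recover the sources $X_j$ up to order and scale. The basic model of asymptotically free sources is

$$X_j=U_j\Lambda_jU_j^*, \tag{2}$$

with real diagonal $\Lambda_j$ and independent Haar orthogonal or unitary $U_j$.

### 1.1 Known result: FCA unmixes free variables that are not semicircular

Wu and Nadakuditi proved that optimizing free kurtosis or free entropy unmixes exactly free variables. At most one source may be semicircular, because rotations preserve the law of a free semicircular pair. They apply the same contrasts to finite matrices, and their simulations suggest an error of order $1/N$. This is the parametric rate for $N^2$ entries. They ask for a non-asymptotic theory of recovery, for statistically efficient estimators, and for global guarantees on the optimization.

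### 1.2 Our contribution: From the limiting spectrum to the gaps

Passing to the free limit discards the fine structure of the spectrum. We show that this structure can carry almost all of the information about $A$.

Let $d_1\le d_2\le\cdots$ be the $\binom N2$ distances between the eigenvalues of a matrix $X$. Define

$$\Phi^{[k]}(X)=\frac{8}{N(N-1)^2}\sum_{p\ge k}\frac1{d_p^{2}}\in[0,\infty]. \tag{3}$$

For $k=1$ this is the *finite free Fisher information* of the characteristic polynomial of $X$ (Garza-Vargas, Srivastava and Stier, 2026). We will take $k$ to be a power of $\log N$. The reason for deleting terms is that a few tiny gaps can appear by accident when one searches over all combinations of the $Z_i$.

### 1.3 Our main finding: The optimal error is $1/(N\sqrt{\Phi})$

Theorem 3 shows that one algorithm recovers each source with $\Phi^{[k]}\ge k$, with error $1/(N\sqrt{\Phi^{[k]}})$ up to logarithms. It does not know the spectra, and it makes no use of non-semicircularity. Theorem 4 shows that no estimator does better uniformly over a small neighborhood of the source's spectrum, even if it knows all the other spectra. Table 1 lists three consequences.

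**Table 1.** Optimal unmixing errors, up to logarithmic factors (Section 3).

| Eigenvalues of the source | $\Phi^{[k]}$ | Error |
|---|---|---|
| i.i.d., semicircle law allowed | $N$ | $N^{-3/2}$ |
| $(l/N)^\alpha$ with $\alpha>3/2$ | $N^{2\alpha-3}$ | $N^{1/2-\alpha}$ |
| at least $k$ coinciding pairs | $\infty$ | below any fixed power of $1/N$ |

### 1.4 Insight: Mixing makes eigenvalues repel

Adding $\theta X_2$ to $X_1$ creates off-diagonal entries of size $\theta/\sqrt N$ in the eigenbasis of $X_1$. These entries open any gap that is much smaller than they are. The smallest gaps of an i.i.d. spectrum have size $N^{-2}$, which suggests that $\theta\approx N^{-3/2}$ is detectable.

This heuristic covers only tiny $\theta$ and isolated pairs of eigenvalues. We replace it by two facts. First, the regularized empirical free entropy is subharmonic, and its Laplacian controls the number of small gaps. Second, integration by parts over the eigenvectors holds approximately for a single sample, with high probability. It relates this Laplacian to the gradient of the entropy and to the unmixing error.

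### 1.5 Discussion: What is taken from earlier work?

Burda, Livan and Vivo (2015) observed numerically that a sum of two matrices (2) with i.i.d. semicircular eigenvalues develops level repulsion. Che and Landon (2019) proved bulk universality for sums of two Haar-rotated matrices, using small rotations in place of Gaussian perturbations. They require one spectrum to lie within $N^{-1+o(1)}$ of its quantiles, which excludes two i.i.d. spectra. The finite free Stam inequality, conjectured by Shlyakhtenko and proved by Garza-Vargas et al. (2026), bounds $\Phi^{[1]}$ for the *expected characteristic polynomial* of such a sum. Our Theorem 8 concerns the eigenvalues themselves.

Lemma 13 adapts the change of variables of Ramer (1974) to compact groups. For a Gaussian tail bound proved in this way, see Chen, Chewi, Lu and Zhang (2026, Corollary B.1). The lifting of vector fields in Appendix D is the standard device of Malliavin calculus. Lemma 12(c) is an expansion estimate in the spirit of Hastings (2007). Our lower bounds use Le Cam's Hellinger method. That singular densities can permit faster than parametric rates is classical (Ibragimov and Has'minskii, 1981).

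### 1.6 Organization

Section 2 gives the algorithm and the main results. Section 3 works out examples, and Section 4 lists open problems. The proofs are in the appendices.

## 2. Main result: Optimal recovery guarantees for finite matrices

### 2.1 Setup and assumptions

We treat the real case ($\beta=1$, $G=SO(N)$) and the complex case ($\beta=2$, $G=U(N)$) together. Using $O(N)$ in (2) gives the same law as using $SO(N)$. The $\Lambda_j$ are deterministic, and independent random spectra are handled by conditioning.

Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\langle S,T\rangle=\operatorname{Re}\operatorname{Tr}S^*T$. The Frobenius norm is $|T|$ and the operator norm is $\|T\|$. For a non-scalar self-adjoint $X$, set

$$\widetilde X=X-(\operatorname{tr}X)I,\qquad \operatorname{sd}(X)=(\operatorname{tr}\widetilde X^2)^{1/2},\qquad X^\circ=\widetilde X/\operatorname{sd}(X).$$

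We call $X$ *standardized* if $X=X^\circ$.

**Definition 1 (Unmixing error).** For nonzero $w\in\mathbb R^s$, let $v_j=\operatorname{sd}(X_j)(A^Tw)_j$, so that $H:=\sum_iw_i\widetilde Z_i=\sum_jv_jX_j^\circ$. The error of $w$, or of $H$, for source $j$ is

$$\operatorname{err}_j=\max_{i\ne j}|v_i|/|v_j|.$$

An *estimator* is a possibly randomized rule that maps $(Z_1,\dots,Z_s)$ to at most $s$ nonzero vectors $w$.

If the sources are standardized and each is matched to one vector, the error metric of Wu and Nadakuditi is at most $s\max_j\operatorname{err}_j$.

**Definition 2 (Diffuse source).** Let $L\ge\log N$ and $0<\delta\le L^{-14}$. A matrix $X$ is *$(L,\delta)$-diffuse* if $\|X^\circ\|\le L$ and every closed interval of length $\delta$ contains at most $NL^{-14}$ eigenvalues of $X^\circ$.

In our examples $L$ and $1/\delta$ are powers of $\log N$. The condition then rules out large atoms but leaves the microscopic structure free.

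Throughout, $s\ge2$ and an accuracy exponent $b\ge1$ are fixed. The constants $c,C>0$ depend only on $s$ and $b$, and $N$ is sufficiently large in terms of them. "With high probability" means with probability at least $1-e^{-cL^2}$. Except in Theorem 4, we set

$$\kappa=\delta^{-54},\qquad k=\lceil\delta^{-55}\rceil .$$

### 2.2 Regularized free entropy based FCA

For a self-adjoint $H$ with eigenvalues $\lambda_1,\dots,\lambda_N$ and a scale $\sigma>0$, define

$$F_\sigma(H)=\frac12\sum_{l<m}\log\big((\lambda_l-\lambda_m)^2+\sigma^2\big),\qquad D_\sigma(H)=\Delta F_\sigma(H),$$

$$R_\sigma(H)=\sum_l\Big(\sum_{m\ne l}\big((\lambda_l-\lambda_m)^2+\sigma^2\big)^{-1/2}\Big)^2 .$$

Here $\Delta$ is the Laplacian on the space of self-adjoint matrices. Up to normalization, $F_0$ is the empirical free entropy used by Wu and Nadakuditi. Appendix A gives explicit formulas for $\nabla F_\sigma$ and $D_\sigma$.

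Let $\mathcal V$ be the real span of the $\widetilde Z_i$. Let $P_H$ be the orthogonal projection onto $\{T\in\mathcal V:\langle T,H\rangle=0\}$. Let $\Sigma$ be the set of powers of two in $[N^{-b-1},1]$. We call $\sigma\in\Sigma$ *informative* for $H$ if

$$R_\sigma(H)\ge\kappa\,(N^3+\sigma^{-2})\qquad\text{and}\qquad D_\sigma(H)\ge L^{-3}R_\sigma(H). \tag{4}$$

**Algorithm 1 (Multiscale free entropy FCA).**

**Input:** $Z_1,\dots,Z_s$ and the parameters $L,\delta,b$.

1. Form an $N^{-3b-9}$-net, in Frobenius norm, of the sphere $\{H\in\mathcal V:\operatorname{tr}H^2=1\}$.
2. For $H$ in the net and $\sigma\in\Sigma$, accept $(H,\sigma)$ if $\sigma$ is informative for $H$ and
$$|P_H\nabla F_\sigma(H)|\le L^3\sqrt{R_\sigma(H)}\,/N. \tag{5}$$
3. Scan the accepted pairs in decreasing order of $R_\sigma(H)$. Keep $H$ if $|\operatorname{tr}HH'|\le1/2$ for every $H'$ already kept.
4. **return:** the kept matrices and their coefficient vectors $w$.

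The algorithm uses $N^{O(bs)}$ eigendecompositions.

### 2.3 The recovery guarantee and its optimality

**Theorem 3 (Recovery guarantee).** *Assume (1) and (2), with all sources $(L,\delta)$-diffuse. With high probability the following hold.*

*(a) The matrices returned by Algorithm 1 correspond to distinct sources, each with error at most $1/N$.*

*(b) For every $j$ with $\Phi^{[k]}(X_j^\circ)\ge k$, one of the returned matrices satisfies*

$$\operatorname{err}_j\le\frac{L^7}{N\sqrt{\Phi^{[k]}(X_j^\circ)}}+N^{-b}.$$

For the lower bound, let $\mathcal N_k(\Lambda)$ consist of the diagonal matrices obtained from $\Lambda$ in two steps. First move fewer than $k$ eigenvalues to points of $[-1,1]$. Then move each eigenvalue by at most a quarter of the distance to its nearest neighbor. The second step changes each pairwise distance by a factor between $1/2$ and $3/2$.

**Theorem 4 (Local minimax lower bound).** *Let $\Lambda_1,\dots,\Lambda_s$ be standardized and let $k\ge1$ be arbitrary. For every estimator there are $\Lambda_1'\in\mathcal N_k(\Lambda_1)$ and $A=I+te_1e_2^T$ with the following property. If the spectra are $\Lambda_1',\Lambda_2,\dots,\Lambda_s$, then with probability at least $1/2$ every returned vector satisfies*

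$$\operatorname{err}_1\ge\frac{c}{N\sqrt{1+\Phi^{[k]}(\Lambda_1)}} .$$

**Remark 5 (Identifiability condition).** Suppose at most one source has $\Phi^{[k]}(X_j^\circ)<k$. If the algorithm returns only $s-1$ matrices, complete them by their orthogonal complement in $\mathcal V$. By Theorem 3(a) and Lemma 12(a), this recovers the last source with error $O(L^2/N)$. Some such hypothesis is needed, since two GOE sources cannot be separated.

**Remark 6 (Whitening).** The variable $\operatorname{tr}X_1^\circ X_2^\circ$ has standard deviation of order $1/N$. An estimator with exactly orthogonal outputs makes an error of at least a constant times its modulus. For this reason Algorithm 1 drops the orthogonality constraint of the original FCA algorithms.

### 2.4 The landscape of the regularized free entropy

The next theorem bounds the error of a candidate by quantities computed from the data. It holds simultaneously over the whole search space.

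**Theorem 7 (No spurious informative critical points).** *Under the assumptions of Theorem 3, the following holds with high probability. Let $H\in\mathcal V$ satisfy $\operatorname{tr}H^2=1$, and let $\sigma$ be informative for $H$. Then for some $j$,*

$$\operatorname{err}_j(H)\le C\min\left\{\delta^2,\ \frac{N^{3/2}|P_H\nabla F_\sigma(H)|+L^3\sqrt{NR_\sigma(H)}}{D_\sigma(H)}\right\}.$$

**Theorem 8 (Level repulsion for mixtures).** *Under the assumptions of Theorem 3, the following holds with high probability. Let $H=\sum_jv_jX_j^\circ$, where $|v|=1$ and at least two coordinates of $v$ have modulus at least $\delta^2$. Then $\Phi^{[k]}(H)<k$. In particular, for every $\eta>0$, at most $k(1+N^3\eta^2)$ pairs of eigenvalues of $H$ lie within distance $\eta$ of each other.*

Below the typical spacing, $N^3\eta^2$ is the order of the expected count for the GOE.

## 3. Examples

### 3.1 Unmixing sources with independent eigenvalues

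**Corollary 9.** *Let the diagonal entries of each $\Lambda_j$ be i.i.d., independently of everything else, with a fixed compactly supported density $\rho_j$ of bounded variation. Here constants may also depend on the $\rho_j$.*

*(a) Run Algorithm 1 with $L=\log N$, $\delta=L^{-15}$ and $b=2$. With probability tending to one, it recovers every source with error at most $(\log N)^CN^{-3/2}$.*

*(b) For every estimator, even one that knows the $\rho_j$, there is an $A$ such that, with probability at least $1/2$, every returned vector has $\operatorname{err}_1\ge cN^{-3/2}$.*

All the $\rho_j$ may equal the semicircle density. The sources then converge to a free semicircular family, in which nothing is identifiable. The matrices are nevertheless unmixed faster than at the parametric rate.

### 3.2 Unmixing sources with power-law spectra

Let $\lambda_l=(l/N)^\alpha$ with $\alpha>3/2$, and allow constants to depend on $\alpha$. This spectrum is diffuse with $L=\log N$ and $\delta=L^{-15\alpha}$. We have $m^\alpha-l^\alpha\ge m^{\alpha-1}(m-l)$ for $m>l$, and $d_k\le((k+1)/N)^\alpha$. Hence

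$$c\,k^{-2\alpha}N^{2\alpha-3}\le\Phi^{[k]}\le\Phi^{[1]}\le CN^{2\alpha-3}.$$

By Theorem 3 with $b=\alpha$ and Theorem 4 with $k=1$, the optimal error is $N^{1/2-\alpha}$ up to logarithms. Wu and Nadakuditi use a quartic profile in their rectangular experiments. For its self-adjoint analog the optimal error is $N^{-7/2}$, up to logarithms.

### 3.3 Unmixing sources with repeated eigenvalues

A diffuse source with $k$ coinciding pairs of eigenvalues has $\Phi^{[k]}=\infty$, so it is recovered with error $N^{-b}$ for any chosen $b$. For instance, take two GOE matrices and move polylogarithmically many eigenvalues of each onto their neighbors. An impossible unmixing problem then becomes solvable to any polynomial accuracy.

## 4. Conclusions and Open Problems

Above a polylogarithmic threshold, the trimmed finite free Fisher information determines the local minimax error of self-adjoint FCA up to logarithmic factors.

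### 4.1 Open Problem: Constants and practical algorithms

Our logarithmic exponents are very large, so the thresholds of Algorithm 1 are not meant for practical use. We do not know whether the logarithm in Corollary 9(a) can be removed. It would also be useful to replace the grid by a search that is polynomial in $s$.

### 4.2 Open Problem: Rectangular and less random sources

We have not treated rectangular matrices, where small singular values should carry information as well. Our proofs also rely on Haar eigenvectors. Structured matrices often have repeated or nearly repeated eigenvalues, and it is natural to ask how much eigenvector randomness is needed to unmix them.

## Appendix A. What does the regularized free entropy measure?

Let $\mathbb H_0$ be the space of traceless self-adjoint matrices. For linear maps between matrix spaces, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We often omit $\sigma$ and $H$ from the notation.

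The function $F$ is smooth, because $e^{2F}$ is a positive polynomial in the entries of $H$. It is invariant under $H\mapsto H+tI$, so $\nabla F$ and the range of $\nabla^2F$ lie in $\mathbb H_0$. Put

$$h(x)=\frac{x}{x^2+\sigma^2}=\operatorname{Re}\frac1{x+\mathrm i\sigma},\qquad f_l=\sum_mh(\lambda_l-\lambda_m).$$

Let $\omega_{lm}=((\lambda_l-\lambda_m)^2+\sigma^2)^{-1/2}$ for $l\ne m$, and $\omega_{ll}=0$. With $r_l=\sum_m\omega_{lm}$, we have $R=\sum_lr_l^2$.

In an eigenbasis of $H$, second-order perturbation theory gives $\nabla F=\operatorname{diag}(f_l)$ and

$$\nabla^2F(T,T)=\sum_{l<m}h'(\lambda_l-\lambda_m)(T_{ll}-T_{mm})^2+\sum_{l\ne m}c_{lm}|T_{lm}|^2, \tag{6}$$

where

$$c_{lm}=\frac{f_l-f_m}{\lambda_l-\lambda_m}=2\omega_{lm}^2+\sum_{n\ne l,m}\frac{h(\lambda_l-\lambda_n)-h(\lambda_m-\lambda_n)}{\lambda_l-\lambda_m}. \tag{7}$$

These formulas extend to repeated eigenvalues by continuity. The complex form of $h$ shows that

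$$|h'(\lambda_l-\lambda_m)|\le\omega_{lm}^2,\qquad|c_{lm}|\le2\omega_{lm}^2+\sum_n\omega_{ln}\omega_{nm}. \tag{8}$$

Finally, define

$$\nu_\tau=\sum_l\big(\#\{m\ne l:|\lambda_l-\lambda_m|\le\tau\}\big)^2,\qquad M=L\sigma^{-2}(1+\sigma^2R)^{5/6}.$$

**Lemma 10.** *Let $H$ be self-adjoint and $0<\sigma\le1$.*

*(a) $D\ge c\,\nu_\sigma/\sigma^2$. In particular, $F$ is subharmonic.*

*(b) $\nabla^2F=\sum_\alpha\gamma_\alpha T_\alpha\otimes T_\alpha$, where $\sum\gamma_\alpha=D$ and $\sum|\gamma_\alpha|\le CR$. Each $T_\alpha$ is self-adjoint, has $|T_\alpha|=1$, and is supported on the span of two eigenvectors of $H$.*

*(c) $|\nabla F(H)|\le\sqrt R\le\sigma M$. If $\|H'-H\|\le\sigma$, then $|\nabla F(H')|\le3\sqrt{R(H)}$ and $\|\nabla^2F(H')\|_{HS}\le CM(H)$.*

*(d) $R$, $D$ and $\nabla F$ are $CN^3\sigma^{-3}$-Lipschitz functions of $H$.*

*Proof.* (a) By scaling, take $\sigma=1$. By (6),

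$$D=\sum_{l<m}\big(2h'(\lambda_l-\lambda_m)+\beta c_{lm}\big).$$

By (7), this is a sum over pairs and triples of eigenvalues. A pair at distance $x$ contributes

$$\frac{2(1-x^2)+2\beta(1+x^2)}{(1+x^2)^2}\ge\frac4{(1+x^2)^2}. \tag{9}$$

Consider a triple with cyclic differences $x,y,z$, so that $x+y+z=0$. It contributes $\beta$ times

$$\sum_{\rm cyc}\frac{h(y)+h(z)}{y+z}=\sum_{\rm cyc}\frac{1+yz}{(1+y^2)(1+z^2)}=\frac{3+(x^2+y^2+z^2)/2}{(1+x^2)(1+y^2)(1+z^2)}. \tag{10}$$

All contributions are positive. Each pair at distance at most $1$, and each triple of diameter at most $2$, contributes at least $c$. The number $\nu_1$ is at most twice the number of such pairs plus six times the number of such triples.

(b) Read the decomposition from (6). The bound follows from (8), since $\sum\omega_{lm}^2\le R$ and $\sum_{l,m,n}\omega_{ln}\omega_{nm}=R$.

(c) The first claim follows from $|f_l|\le r_l$. Let $r_*=\max_lr_l$. The matrix $\omega$ satisfies $\|\omega\|\le r_*$ and $|\omega|^2\le R$. Thus (6) and (8) give

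$$\|\nabla^2F\|_{HS}^2\le C\Big(\sum_lr_l^4+\|\omega\|^2|\omega|^2\Big)\le Cr_*^2R .$$

Let $\mu$ be the largest number of eigenvalues in an interval of length $\sigma$. Then $R\ge\mu(\mu-1)^2/(2\sigma^2)$, so $\mu\le C(1+\sigma^2R)^{1/3}$. The $n$-th neighbor of $\lambda_l$ on either side is at distance at least $\lfloor n/\mu\rfloor\sigma$, so it contributes at most $2\mu/(n\sigma)$ to $r_l$. Hence $r_*\le CL\mu/\sigma$ and $\|\nabla^2F(H)\|_{HS}\le CM(H)$.

If $\|H'-H\|\le\sigma$, Weyl's inequality gives $\omega_{lm}(H')\le3\omega_{lm}(H)$. Therefore $R(H')\le9R(H)$, which proves the remaining claims.

(d) For $R$ and $D$, differentiate the definition and the expressions (9) and (10) in the eigenvalues, and use Weyl's inequality. For $\nabla F$, use (b) and $R\le N^3/\sigma^2$. ∎

**Lemma 11 (Existence of an informative scale).** *Suppose $\|H\|\le N$ and $\Phi^{[k]}(H)\ge k$. Then some $\sigma\in\Sigma$ satisfies both inequalities in (4) with their right sides doubled, and*

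$$R_\sigma(H)\ge c\min\{N^3\Phi^{[k]}(H)/L,\ kN^{2b+2}\}. \tag{11}$$

*Proof.* Choose $p\ge k$ maximizing $p/d_p^2$. Summing the harmonic series gives $p/d_p^2\ge cN^3\Phi^{[k]}/L$. Let $\tau$ be the smallest power of two with $\tau\ge\max\{d_p,N^{-b-1}\}$. Then $\nu_\tau\ge p\ge k$, so $\nu_\tau/\tau^2$ is at least the right side of (11). Since $k/L\ge L^{13}\kappa$, it follows that

$$\nu_\tau/\tau^2\ge4\kappa(N^3+\tau^{-2}).$$

Let $\sigma\ge\tau$ be a power of two maximizing $\nu_\sigma/\sigma^2$. Since $\nu_\sigma\le N^3$, we have $\sigma\le1$, so $\sigma\in\Sigma$. The bound $R_\sigma\ge\nu_\sigma/(2\sigma^2)$ now gives (11) and the doubled first inequality in (4).

For the second inequality, observe that

$$r_l\le\sum_{\tau'}\frac2{\tau'}\,\#\{m\ne l:|\lambda_l-\lambda_m|\le\tau'\},$$

where $\tau'$ runs over the at most $CL$ powers of two in $[\sigma,4N]$. Minkowski's inequality, the choice of $\sigma$ and Lemma 10(a) give $R_\sigma\le CL^2\nu_\sigma/\sigma^2\le CL^2D_\sigma$. ∎

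## Appendix B. The relative position of diffuse sources

In Appendices B–D we take the sources to be standardized, which leaves $\mathcal V$ unchanged. Diffuseness forces $N\ge L^{14}$. We may also assume $\delta\ge1/N$. Otherwise no scale is informative and $\Phi^{[k]}=0$, so Theorems 3, 7 and 8 are trivial.

We use concentration of Haar measure (Meckes, 2019, Theorem 5.17). If $g:G\to\mathbb R$ is $\ell$-Lipschitz in Frobenius norm, then

$$\mathbb P(|g-\mathbb Eg|\ge t)\le2\exp(-cNt^2/\ell^2). \tag{12}$$

Call a unit vector *$j$-local* if it lies in the spectral subspace of $X_j$ for some closed interval of length $\delta$. Call a projection $j$-local if its range has an orthonormal basis of $j$-local vectors.

**Lemma 12.** *With high probability, the following hold for all $i\ne j$.*

*(a) $|\langle X_i,X_j\rangle|\le L^2$, and $|\langle X_i,\nabla F_\sigma(X_j)\rangle|\le L^2\sqrt{R_\sigma(X_j)/N}$ for all $\sigma\in\Sigma$.*

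*(b) For all $j$-local vectors $x,y$, we have $|x^*X_iy|\le L^{-4}$ and $|x^*(X_i^2-I)y|\le L^{-4}$.*

*(c) For all $T\in\mathbb H_0$, we have $|[T,X_i]|^2+|[T,X_j]|^2\ge10^{-4}\delta^2|T|^2$.*

*Proof.* Condition on $U_j$.

(a) For fixed $T$, the function $U_i\mapsto\langle X_i,T\rangle$ is centered and $2L|T|$-Lipschitz. Apply (12) with $t=L^2|T|/\sqrt N$.

(b) The $j$-local vectors form a union of at most $N$ unit spheres, in spaces of real dimension at most $2NL^{-14}$. They therefore have an $N^{-2}$-net of size at most $\exp(CNL^{-13})$. For fixed $x,y$, both expressions are centered and $2L^2$-Lipschitz in $U_i$. By (12), each exceeds $L^{-4}/2$ in modulus with probability at most $4\exp(-cNL^{-12})$. A union bound over the net proves (b).

(c) We first show that, with high probability,

$$|\operatorname{Tr}PQ-pq/N|\le L^{-2}\sqrt{pq} \tag{13}$$

for all $j$-local projections $P$ of rank $p$ and all $i$-local projections $Q$ of rank $q$.

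Write $Q=U_iQ_0U_i^*$, where $Q_0$ ranges over a deterministic set. Approximating basis vectors by the net from (b) shows that the local projections of rank $p$ have a $4p/N^2$-net in trace norm, of size at most $\exp(CpNL^{-13})$. For fixed $P$ and $Q_0$, the function $\operatorname{Tr}PQ$ has mean $pq/N$ and is $2\sqrt{\min(p,q)}$-Lipschitz. A deviation of half the size allowed in (13) thus has probability at most $2\exp(-cNL^{-4}\max(p,q))$. A union bound over the nets and the ranks proves (13).

Now suppose that $T\in\mathbb H_0$ has $|T|=1$ and that both commutators have norm at most $\delta/100$. Partition $\mathbb R$ into intervals of length $\delta$, with a uniformly random shift. In the eigenbasis of $X_j$, delete the entries of $T$ that join different intervals, and call the result $S_j$. By Cauchy–Schwarz,

$$\mathbb E|T-S_j|^2\le\sum_{l,m}|T_{lm}|^2\frac{|\lambda_l-\lambda_m|}\delta\le\frac{|[T,X_j]|}{\delta}\le\frac1{100}.$$

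Fix a shift with $|T-S_j|\le1/10$, and construct $S_i$ in the same way. Both matrices are traceless, have Frobenius norm at most one, and have eigenbases of local vectors. Moreover, $\langle S_i,S_j\rangle\ge4/5$.

Let $t_1\ge\dots\ge t_N\ge t_{N+1}=0$ list the eigenvalues of the positive part of $S_j$. This part equals $\sum_p(t_p-t_{p+1})P_p$ for $j$-local projections $P_p$ of rank $p$, and

$$\sum_p(t_p-t_{p+1})\sqrt p\le\sum_p\frac{t_p}{\sqrt p}\le C\sqrt L .$$

Decompose the negative part, and $S_i$, in the same way, and apply (13). The terms $pq/N$ cancel because the traces vanish. This gives $|\langle S_i,S_j\rangle|\le C/L$, a contradiction. ∎

## Appendix C. Integration by parts with high probability

Let $\Gamma$ be $G$ or $G\times G$, with Haar probability measure and the bi-invariant distance $d$ induced by $\langle\cdot,\cdot\rangle$. Let $W$ be a smooth map from an open subset of $\Gamma$ to the Lie algebra of $\Gamma$. Set

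$$\nabla W(U)K=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}W(e^{tK}U),\qquad\operatorname{div}W=\operatorname{Tr}\nabla W .$$

Left and right multiplication by a matrix $T$ each have Hilbert–Schmidt norm $\sqrt{\beta N}|T|$. Hence $\operatorname{ad}_T=[T,\cdot]$ satisfies

$$\|\operatorname{ad}_T\|_{HS}\le3\sqrt N\,|T|. \tag{14}$$

**Lemma 13.** *Let $0<\varrho\le N^{-1/2}$. Define*

$$a(U)=1+\frac{|W(U)|}{\varrho}+\sup_{d(U,U')\le\varrho}\|\nabla W(U')\|_{HS},$$

*with $a(U)=\infty$ if this ball leaves the domain of $W$. For $u>0$ and any integer $n\ge0$,*

$$\mathbb P\big(a(U)\le2^n,\ |\operatorname{div}W(U)|\ge4(u+1)a(U)\big)\le2(n+1)e^{-u}.$$

*Proof.* Fix $\alpha\in\{1,2,4,\dots,2^n\}$ and a sign. Put $V=\pm W/(2\alpha)$ and

$$\Omega=\{a\le\alpha,\ \operatorname{div}V\ge u+1\}.$$

It suffices to prove $\mathbb P(\Omega)\le e^{-u}$. Consider the map $\Psi(U)=e^{V(U)}U$.

This map is injective on $\Omega$. Suppose that $\Psi(U)=\Psi(U')$ with $U,U'\in\Omega$. The metric is bi-invariant and the exponential is $1$-Lipschitz, so

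$$d(U,U')=d(e^{V(U)},e^{V(U')})\le|V(U)-V(U')|\le\varrho .$$

Along a shortest geodesic from $U$ to $U'$ we therefore have $\|\nabla V\|\le1/2$. This gives $d(U,U')\le d(U,U')/2$, so $U=U'$.

In the right trivialization, the derivative of $\Psi$ is

$$e^{\operatorname{ad}_V}(I+\Theta\nabla V),\qquad\Theta=\int_0^1e^{-t\operatorname{ad}_V}\,\mathrm dt .$$

The first factor is orthogonal, and $\|\Theta\|\le1$. On $\Omega$, (14) gives $\|\Theta-I\|_{HS}\le\frac32\sqrt N|V|\le\frac34$. The power series of the logarithm shows that $\log\det(I+B)\ge\operatorname{Tr}B-\|B\|_{HS}^2$ whenever $\|B\|_{HS}\le1/2$. The Jacobian of $\Psi$ on $\Omega$ is therefore at least

$$\exp\big(\operatorname{div}V-\tfrac38-\tfrac14\big)\ge e^u .$$

Changing variables gives $1\ge\mathbb P(\Psi(\Omega))\ge e^u\,\mathbb P(\Omega)$. ∎

In both applications below, $a\le N^C$ on the event of Lemma 12. Taking $u=L^2$ then gives $|\operatorname{div}W|\le CL^2a$ with high probability.

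## Appendix D. Proofs of the recovery guarantees

### D.1 The key estimate

**Proposition 14.** *With high probability, the following hold for all $\sigma\in\Sigma$ and all $H=\sum_jv_jX_j$ with $1/2\le|v|\le2$.*

*(a) If two coordinates of $v$ have modulus at least $\delta^2$, then*

$$D\le\delta^{-8}\big(N^{3/2}\sqrt R+M\big). \tag{15}$$

*(b) If $|v_i|\le\delta^2$ for all $i\ne j$, then for each $i\ne j$,*

$$\big|2v_iD-\beta N\langle\nabla F,X_i\rangle\big|\le C|v_i|\big(L^{-4}R+L^4M\big)+CL^3\sqrt{NR}. \tag{16}$$

We first fix $v$ and $\sigma$, and work on the event of Lemma 12. For skew-adjoint $K$, let $\mathcal A_iK=[K,X_i]$. This is the derivative of $X_i$ along $U_i\mapsto e^{tK}U_i$. Its adjoint is $\mathcal A_i^*T=[T,X_i]$, and $\|\mathcal A_i\|\le2L$.

#### D.1.1 Proof of (a)

Assume $|v_1|,|v_2|\ge\delta^2$. Condition on the other sources and take $\Gamma=G\times G$. The derivative of $H$ is $\mathcal JK=v_1\mathcal A_1K_1+v_2\mathcal A_2K_2$. By Lemma 12(c), the operator

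$$\mathcal M=\mathcal A_1\mathcal A_1^*+\mathcal A_2\mathcal A_2^*$$

on $\mathbb H_0$ is at least $10^{-4}\delta^2$. Wherever $\mathcal M$ is invertible, define

$$\mathcal B=\big(v_1^{-1}\mathcal A_1^*\mathcal M^{-1},\ v_2^{-1}\mathcal A_2^*\mathcal M^{-1}\big),\qquad W=\mathcal B\,\nabla F(H).$$

Then $\mathcal J\mathcal B$ is the identity on $\mathbb H_0$.

Take $\varrho=\delta^3\min\{N^{-1/2},\sigma\}$. On the ball of radius $\varrho$, the matrix $H$ moves by at most $CL\varrho\le\sigma$, and $\mathcal M$ moves by at most $CL^2\delta^3$. Throughout this ball we therefore have $\|\mathcal M^{-1}\|\le C\delta^{-2}$ and $\|\mathcal B\|\le CL\delta^{-4}$, and Lemma 10(c) applies.

Differentiating gives $\nabla W=\mathcal B\,\nabla^2F\,\mathcal J+\mathcal E$. With $T=\mathcal M^{-1}\nabla F$ and $\dot X_i=\mathcal A_iK_i$, the remainder is

$$(\mathcal EK)_j=v_j^{-1}\Big([T,\dot X_j]-\mathcal A_j^*\mathcal M^{-1}\sum_{i=1}^2\big([[T,\dot X_i],X_i]+[[T,X_i],\dot X_i]\big)\Big).$$

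Each term contains one factor $\operatorname{ad}_T$ or $\operatorname{ad}_{[T,X_i]}$. Bound this factor by (14) and the other factors in operator norm. On the ball, this yields

$$\|\mathcal E\|_{HS}\le CL^3\delta^{-6}\sqrt{NR},\qquad\|\mathcal B\,\nabla^2F\,\mathcal J\|_{HS}\le CL^2\delta^{-4}M .$$

Also $|W|\le CL\delta^{-4}\sqrt R$ and $\sqrt R/\sigma\le M$. Hence $a\le CL\delta^{-7}(\sqrt{NR}+M)$.

By cyclicity of the trace, $\operatorname{div}W=D+\operatorname{Tr}\mathcal E$. Since $\dim\Gamma\le2N^2$, we have $|\operatorname{Tr}\mathcal E|\le2N\|\mathcal E\|_{HS}$. Lemma 13 now gives, with high probability,

$$D\le CL^3\delta^{-7}\big(N^{3/2}\sqrt R+M\big).$$

This implies (15) with a factor of at least two to spare.

#### D.1.2 Proof of (b)

Condition on all sources except $X_i$. Take $\Gamma=G$ and $W=\mathcal A_i^*\nabla F(H)$. Then

$$\nabla W\,K=v_i\mathcal A_i^*\,\nabla^2F\,\mathcal A_iK+[\nabla F,\mathcal A_iK].$$

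Take $\varrho=\min\{N^{-1/2},\sigma/(2L|v_i|)\}$, so that $H$ moves by at most $\sigma$ on the ball. Lemma 10(c) and (14) give

$$a\le CL\sqrt{NR}+CL^2|v_i|M. \tag{17}$$

Here we used $R\ge cN^3/L^2\ge1$, which holds because $\|H\|\le CL$.

Summing over an orthonormal basis of the Lie algebra gives the Casimir identity $\sum_K[K,[K,B]]=-\beta NB$ for $B\in\mathbb H_0$. Together with Lemma 10(b), it yields

$$\operatorname{div}W=v_i\sum_\alpha\gamma_\alpha\,|[T_\alpha,X_i]|^2-\beta N\langle\nabla F,X_i\rangle. \tag{18}$$

Let $\psi$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. Since $|v_j|\ge1/3$, we have $|(X_j-\lambda/v_j)\psi|\le CL\delta^2$. So $\psi$ is within $CL\delta\le CL^{-13}$ of a $j$-local vector. Lemma 12(b) thus holds for all pairs of unit eigenvectors of $H$, with $2L^{-4}$ in place of $L^{-4}$. Each $T_\alpha$ is supported on two such eigenvectors, so

$$|[T_\alpha,X_i]|^2=2\operatorname{Tr}(T_\alpha^2X_i^2)-2\operatorname{Tr}(T_\alpha X_iT_\alpha X_i)=2+O(L^{-4}).$$

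The sum in (18) is therefore $2D+O(L^{-4}R)$. Lemma 13 and (17) give (16) with high probability.

#### D.1.3 Uniformity in $v$ and $\sigma$

Take an $N^{-C}$-net of each of the finitely many compact regions of $v$ in (a) and (b). A union bound over these nets and over $\Sigma$ preserves high probability, since $L\ge\log N$. By Lemma 10(d), both sides of (15) and (16) are Lipschitz in $v$ with constants polynomial in $N$. The right sides are at least one. For a fine enough net, the estimates therefore extend to all $v$ at the cost of a factor of two. ∎

### D.2 Proof of Theorems 7 and 8

Work on the events of Lemma 12 and Proposition 14. If $\sigma$ is informative for $H$, the first inequality in (4) gives

$$N^{3/2}\sqrt R+M\le(\kappa^{-1/2}+2L\kappa^{-1/6})R\le3L\delta^9R. \tag{19}$$

In case (a) of Proposition 14, this would imply $D\le3L\delta R<L^{-3}R$, contrary to (4). So in case (a) no scale is informative. By Lemma 11, $\Phi^{[k]}(H)<k$ in that case. If $p\ge k$ pairs lie within distance $\eta$, then (3) gives $(p-k+1)/\eta^2\le kN^3$. This proves Theorem 8.

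Now let $\operatorname{tr}H^2=1$ and let $\sigma$ be informative. By Lemma 12(a), $|v|=1+o(1)$. We must be in case (b) for some $j$, so $\operatorname{err}_j\le C\delta^2$. For $i\ne j$, write

$$X_i=P_HX_i+N^{-1}\langle X_i,H\rangle H,\qquad|\langle X_i,H\rangle|\le N|v_i|+CL^2 .$$

It follows that

$$N|\langle\nabla F,X_i\rangle|\le N^{3/2}|P_H\nabla F|+|v_i|N^{3/2}\sqrt R+CL^2\sqrt{NR}.$$

Insert this into (16). By (19) and (4), the error terms proportional to $|v_i|$ add up to at most $C|v_i|L^{-4}R\le|v_i|D$. Therefore

$$|v_i|D\le C\big(N^{3/2}|P_H\nabla F|+L^3\sqrt{NR}\big).$$

Since $|v_j|\ge1/3$, this proves Theorem 7. ∎

### D.3 Proof of Theorem 3

By Theorem 7, (4) and (5), every accepted pair $(H,\sigma)$ has a unique $j$ with

$$\operatorname{err}_j(H)\le CL^6\sqrt{N/R_\sigma(H)}\le1/N. \tag{20}$$

Accepted matrices attached to the same source have $|\operatorname{tr}HH'|=1-o(1)$. Those attached to different sources have $|\operatorname{tr}HH'|=o(1)$. So Step 3 keeps exactly one matrix for each source that has an accepted pair, namely one with the largest value of $R_\sigma(H)$. This proves (a).

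Suppose $\Phi^{[k]}(X_j)\ge k$, and take $\sigma$ from Lemma 11 with $H=X_j$. The range of $P_{X_j}$ has the basis $X_i-(\operatorname{tr}X_iX_j)X_j$, $i\ne j$, whose Gram matrix is $N(I+o(1))$. By Lemma 12(a), the inner products of these matrices with $\nabla F_\sigma(X_j)$ have modulus at most $2L^2\sqrt{R/N}$. Hence

$$|P_{X_j}\nabla F_\sigma(X_j)|\le CL^2\sqrt R/N .$$

The pair $(X_j,\sigma)$ thus satisfies (4) and (5) with a factor of two to spare.

By Lemma 10(d), moving to the nearest net point changes $R$, $D$ and $|P_H\nabla F|$ by $O(N^{-3})$. That point is accepted, and its value of $R$ obeys (11) with a smaller constant. The matrix kept for source $j$ has a value of $R$ at least as large. Substituting (11) into (20) proves (b). ∎

## Appendix E. Proofs of Theorem 4 and Corollary 9

### E.1 Two lemmas

**Lemma 15.** *Let the sources be independent, and let $\theta>0$. Suppose that, given $X_2$, the laws of $X_1$ and $X_1+tX_2$ are within $1/8$ in total variation for all $0\le t\le4s\theta$. Then for every estimator there is an $A=I+te_1e_2^T$ such that, with probability at least $5/8$, all returned vectors satisfy*

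$$\operatorname{err}_1\ge\frac{\theta\operatorname{sd}(X_2)}{2\operatorname{sd}(X_1)}.$$

*Proof.* Let $\mathbb P_n$ be the law of the data when $t=n\theta$, for $0\le n<4s$. Let $E_n$ be the event that some returned $w$ has $|n\theta w_1+w_2|<\theta|w_1|/2$. Each $w$ satisfies this for at most one $n$, so $\sum_n\mathbb P_0(E_n)\le s$. Some $n$ thus has $\mathbb P_0(E_n)\le1/4$, and then $\mathbb P_n(E_n)\le3/8$. Outside $E_n$, the claim follows from Definition 1. ∎

**Lemma 16.** *Let $\phi$ be a conjugation-invariant function on the self-adjoint matrices, with $\phi$ and its weak gradient in $L^2$. For $B\in\mathbb H_0$ and $t\ge0$,*

$$\|\phi(\cdot-tB)-\phi\|_{L^2}\le Ct\,|B|\,\|\nabla\phi\|_{L^2}/N .$$

*Proof.* The left side is at most $t\|\langle\nabla\phi,B\rangle\|_{L^2}$. The quadratic form $B\mapsto\int\langle\nabla\phi,B\rangle^2$ is invariant, and $G$ acts irreducibly on $\mathbb H_0$. The form is therefore a multiple of $|B|^2$. Its trace is at most $\|\nabla\phi\|_{L^2}^2$, and $\dim\mathbb H_0\ge N^2/4$. ∎

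We use three more standard facts. The total variation distance between densities $g$ and $g'$ is at most $\|\sqrt g-\sqrt{g'}\|_{L^2}$. By Weyl's integration formula, an invariant matrix whose eigenvalues have density $\pi$ has density

$$g\propto\pi(\lambda)\prod_{l<m}|\lambda_l-\lambda_m|^{-\beta}.$$

Finally, $\sum_l\big(\sum_{m\ne l}(\lambda_l-\lambda_m)^{-1}\big)^2=2\sum_{l<m}(\lambda_l-\lambda_m)^{-2}$. The last two facts give

$$|\nabla\sqrt g|^2\le Cg\Big(|\nabla\log\pi|^2+\sum_{l<m}(\lambda_l-\lambda_m)^{-2}\Big). \tag{21}$$

### E.2 Proof of Theorem 4

We may assume $\Phi^{[k]}(\Lambda_1)<\infty$. Remove fewer than $k$ eigenvalues so that each of the $k-1$ closest pairs loses a member. Then reinsert them one at a time, as follows.

The points of $[-1,1]$ at distance at least $1/(2N)$ from the present eigenvalues form a set of measure at least one. The integral of $\sum_l(x-\lambda_l)^{-2}$ over this set is at most $4N^2$. Insert the eigenvalue at a point where this sum is at most $4N^2$.

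After at most $N$ insertions we obtain a simple spectrum $\bar\Lambda$ with

$$\Phi^{[1]}(\bar\Lambda)\le\Phi^{[k]}(\Lambda_1)+C,\qquad\operatorname{tr}\bar\Lambda^2\le2 .$$

Let $\varepsilon_l$ be a quarter of the distance from $\bar\lambda_l$ to its nearest neighbor. Draw $\lambda_l'=\bar\lambda_l+\varepsilon_l\xi_l$, where the $\xi_l$ are i.i.d. with density $\zeta^2$ for a fixed smooth $\zeta$ supported in $(-1,1)$. Then $\Lambda_1'\in\mathcal N_k(\Lambda_1)$ and $\operatorname{sd}(\Lambda_1')\le3$. By (21), the density $g$ of $X_1$ satisfies

$$\|\nabla\sqrt g\|_{L^2}^2\le C\sum_l\varepsilon_l^{-2}+C\sum_{l<m}(\bar\lambda_l-\bar\lambda_m)^{-2}\le CN^3\big(1+\Phi^{[k]}(\Lambda_1)\big).$$

Apply Lemma 16 with $\phi=\sqrt g$ and $B=X_2$. The conditional laws of $X_1$ and $X_1+tX_2$ are within $CtN(1+\Phi^{[k]}(\Lambda_1))^{1/2}$ in total variation. Lemma 15 therefore applies with $\theta=c/\big(N\sqrt{1+\Phi^{[k]}(\Lambda_1)}\big)$. The resulting probability bound holds on average over $\Lambda_1'$, so it holds for some $\Lambda_1'$. ∎

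### E.3 Proof of Corollary 9

(a) The densities are bounded and compactly supported. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one the sources are diffuse and their standard deviations lie in $[c,C]$.

Let $Y$ count the pairs of eigenvalues of $\Lambda_j$ within distance $\eta\le1$. Cover the support by intervals of length $\eta$ and apply Cauchy–Schwarz to their probabilities. This gives $\mathbb EY\ge cN^2\eta$. Only pairs that share an index are correlated, so $\operatorname{Var}Y\le\mathbb EY+CN^3\eta^2$.

Take $\eta=Ck/N^2$ with $C$ large. By Chebyshev's inequality, $d_k\le\eta$ with probability tending to one. Then $\Phi^{[k]}(X_j^\circ)\ge cN/k^2\ge k$, and Theorem 3 gives an error of at most $CL^7kN^{-3/2}$.

(b) Let $t\le N^{-3/2}$ and condition on $X_2=\widetilde X_2+(\operatorname{tr}X_2)I$. Since $\rho_1$ has bounded variation, adding $t(\operatorname{tr}X_2)I$ changes the law of $X_1$ by at most $CNt=o(1)$ in total variation. For the same reason, convolving $\rho_1$ with a centered Gaussian of standard deviation $N^{-5/4}$ changes that law by $o(1)$. The smoothed density is bounded and has Fisher information at most $N^{5/2}$. Let $g$ be the corresponding density of $X_1$.

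Fix a small $\epsilon>0$. Put $\eta=\epsilon N^{-2}$ and

$$\phi=\sqrt g\,\min\{1,(d_1/\eta-1)_+\}.$$

Then $\|\phi-\sqrt g\|_{L^2}^2\le\mathbb P(d_1\le2\eta)\le C\epsilon$. The cutoff is $2/\eta$-Lipschitz and vanishes unless all distances exceed $\eta$. Therefore (21) gives

$$\|\nabla\phi\|_{L^2}^2\le C\big(\eta^{-2}+N^{7/2}+N^2/\eta\big)\le C\epsilon^{-2}N^4 .$$

By Lemma 16 with $B=\widetilde X_2$, the conditional laws of $X_1$ and $X_1+tX_2$ are within

$$o(1)+C\sqrt\epsilon+C\epsilon^{-1}tN^{3/2}$$

in total variation. Choose $\epsilon$ small, and then $\theta=cN^{-3/2}$ with $c$ small. Lemma 15 completes the proof, since $\operatorname{sd}(X_2)/\operatorname{sd}(X_1)\ge c$ with probability tending to one. ∎

## References

Z. Burda, G. Livan and P. Vivo. Invariant sums of random matrices and the onset of level repulsion. *J. Stat. Mech.*, 2015. arXiv:1408.5720.

Z. Che and B. Landon. Local spectral statistics of the addition of random matrices. *Probab. Theory Related Fields*, 2019. arXiv:1701.00513.

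F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851, 2026.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

J. Garza-Vargas, N. Srivastava and Z. Stier. Finite free information inequalities. arXiv:2602.15822, 2026.

M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A*, 76, 2007.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 15, 1974.

H. Wu and R. R. Nadakuditi. Free component analysis: Theory, algorithms & applications. arXiv:1905.01713, 2019.
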